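# A universality theorem for generalised linear complementarity problems

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed convex cone in $R^n$ with polar cone $S^*$, and let $A$ be a square matrix. We consider the problem of finding $z$ with

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0 .$$

The matrix is a *J-matrix* if $z=0$ is the only solution for $q=0$, and a *Q-matrix* if there is a solution for every $q$. Parida and Sahoo gave a test that is sufficient for a J-matrix to be a Q-matrix. We determine how complicated a necessary and sufficient test must be.

Deciding whether a J-matrix is a Q-matrix is $\Pi_2^p$-complete for nonnegative orthants. It is $\forall\exists\mathbb R$-complete for products of half-lines and three-dimensional Lorentz cones. Every compact subset of a cube is the set of parameters at which some affine family of J-matrices, on a suitable cone, gives a Q-matrix. Finally, every total NP search problem is polynomially equivalent to the complementarity problem for some polynomial-time recognisable class of Q-matrices. All four results come from one explicit construction, valid over any pointed closed convex cone with nonempty interior.

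## 1. Introduction

The generalised linear complementarity problem asks for a vector $z$ such that

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0. \tag{1.1}$$

The basic question of its existence theory is which matrices make (1.1) solvable for all $q$.

Karamardian proved solvability for strictly copositive matrices [6] and, on the orthant, for regular matrices [7]. Parida and Sahoo [13, Theorem 4.2] proved that a J-matrix on a pointed cone is a Q-matrix if, for some $p\in\operatorname{int}S^*$, the system

$$0\ne z\in S,\qquad Az+p\in S^*,\qquad \langle Az+p,z\rangle=0 \tag{1.2}$$

is inconsistent. Their abstract omits this hypothesis, but it cannot be dropped. Their own example $\begin{bmatrix}-2&2\\-1&2\end{bmatrix}$ is a J-matrix on $R^2_+$, and (1.1) is feasible for every $q$, yet it has no solution for $q=(1,-1)^T$. This leaves the question of what exactly must be added to the J-property.

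On the orthant, nonzero topological degree is a weaker sufficient condition [3, Chapter 6]. The example of Kelly and Watson [8] shows that it is not necessary. Finite tests for the Q-property were given by Naiman and Stone [11] and by De Loera and Morris [4]; none of them is known to run in polynomial time. Explicit characterisations are known for small orders [5] and for special patterns [14]. Recognising P-matrices, semimonotone matrices or J-matrices (also called $R_0$-matrices) is coNP-complete [2], [18]. We have found no earlier determination of the complexity of the Q-property, on the orthant or on other cones.

In this note we show that the Q-property of J-matrices is as hard as its definition, "for every $q$ there is a $z$", allows. It is complete for the corresponding quantifier class, both on orthants (Theorem 4.4) and on products of half-lines and Lorentz cones (Theorem 4.5). Hence no test of the form "there is a vector for which a certain system is inconsistent" characterises it, unless the corresponding hierarchy collapses. Remark 4.6 makes this precise.

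Two further results are unconditional. The Q-matrices in an affine family of J-matrices can form any compact set (Theorem 4.7). Also, efficiently recognisable classes of Q-matrices represent all total NP search problems (Theorem 4.8).

It is easy to encode a computation in (1.1) for one chosen $q$, as in Chung [1]. The difficulty is that the Q-property concerns all $q$, and most vectors $q$ corrupt the computation. We add four variables that measure the corruption. If it is large, they produce a solution by themselves. If it is small, the computation tolerates it. For the intended vectors $q$, these variables vanish in every solution. Their sign pattern, negative on the diagonal and dominant positive off it, is that of a familiar Q-matrix of Murty [10].

## 2. Notations and definitions

We write $|x|$ for the euclidean norm, $\|M\|$ for the operator norm and $e$ for a vector of ones. The polar cone is $S^*=\{w:\langle w,z\rangle\ge0\text{ for all }z\in S\}$. A cone is *proper* if it is closed, convex and pointed, and has nonempty interior. The three-dimensional Lorentz cone is

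$$\mathbb L=\{(y_0,y_1,y_2):y_0\ge (y_1^2+y_2^2)^{1/2}\}.$$

The solution set of (1.1) is denoted by $\mathrm{SOL}(A,S,q)$. Thus $A$ is a J-matrix if $\mathrm{SOL}(A,S,0)=\{0\}$, which agrees with the definition in [13]. The problem is *feasible* if some $z\in S$ has $Az-q\in S^*$. The matrix is a *$Q_0$-matrix* if every feasible problem has a solution.

The class $\Pi_2^p$ consists of the languages defined by a universal and then an existential quantifier, over strings of polynomial length, in front of a polynomial-time predicate. Reversing the quantifiers gives $\Sigma_2^p$. The classes $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible to deciding sentences over the real field with these two blocks of quantifiers. TFNP is the class of search problems that always have a solution of polynomial length, checkable in polynomial time [9]. All reductions are polynomial-time many-one reductions.

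A *test system* $\Sigma=(C,B,F,T,U)$ consists of:

- a proper cone $C\subset R^N$;
- an invertible $N\times N$ matrix $B$ with $\langle By,y\rangle>0$ for $0\ne y\in C$;
- matrices $F,T,U$ of sizes $N\times k$, $l\times N$ and $l\times k$, where $k,l\ge1$.

For $g\in R^k_+$, $b\in R^N$ and $\varepsilon\ge0$, an *$\varepsilon$-witness* for $(g,b)$ is a vector $y$ with

$$y\in\mathrm{SOL}(B,C,Fg+b),\qquad Ty+Ug\ge-\varepsilon e .$$

The entries of $Ty+Ug$ are called the *tests*. The system is *valid* if $(g,0)$ has a $0$-witness for every $g\ge0$. It is *$H$-stable* if $(g,b)$ has an $H|b|$-witness for every $g\ge0$ and every $b$.

Fix vectors $u,v$ such that the closed unit balls about $u$ and $v$ lie in $C$ and $C^*$ respectively. A number $H\ge10$ is a *bound* for $\Sigma$ if

$$\|B\|,\ \|B^{-1}\|,\ \|F\|,\ \|T\|,\ \|U\|,\ |u|,\ |v|\le H,\qquad \langle By,y\rangle\ge|y|^2/H\quad(y\in C).$$

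Every sufficiently large number is a bound.

## 3. Preliminary results

LEMMA 3.1. *Let $H$ be a bound for $\Sigma$.*

*(a) $\langle v,y\rangle\ge|y|$ for $y\in C$, and $\langle u,w\rangle\ge|w|$ for $w\in C^*$.*

*(b) For every $b$, the set $\mathrm{SOL}(B,C,b)$ is nonempty, and its members satisfy $|y|\le H|b|$.*

*(c) If $(g,0)$ has an $\varepsilon$-witness for every $g>0$ and every $\varepsilon>0$, then $\Sigma$ is valid.*

Proof. (a) For nonzero $y$ and $w$ we have $v-y/|y|\in C^*$ and $u-w/|w|\in C$.

(b) Existence is the theorem on strictly copositive matrices [6], [13]. The estimate follows from $|y|^2/H\le\langle By,y\rangle=\langle b,y\rangle$.

(c) Given $g\ge0$, take $\varepsilon$-witnesses for $(g+\varepsilon e,0)$ and let $\varepsilon\to0$. They are bounded by (b), and any limit point is a $0$-witness for $(g,0)$. ∎

We use the following two known results.

THEOREM 3.2. *(a) [17], [19] It is $\Pi_2^p$-complete to decide sentences $\forall x\in\{0,1\}^m\ \exists\xi\in\{0,1\}^{m'}\ \varphi(x,\xi)$, where $\varphi$ is a conjunction of clauses with at most three literals each.*

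*(b) [15] It is $\forall\exists\mathbb R$-complete to decide sentences $\forall x\in[0,1]^m\ \exists\xi\in[0,1]^{m'}\ f(x,\xi)=0$, where $f$ is an integer polynomial whose degree is bounded by an absolute constant.*

LEMMA 3.3. *On the orthant, recognising rational Q-matrices and recognising rational $Q_0$-matrices are problems in $\Pi_2^p$.*

Proof. The solvable vectors $q$ form a union of $2^n$ cones. Each is generated by choosing, for every $i$, the $i$th column of $A$ or the $i$th column of $-I$. The feasible vectors form the cone generated by all $2n$ columns. All these cones are described by inequalities whose coefficients have polynomial length [16, Theorem 10.2].

Suppose that $q$ is unsolvable. For each of the $2^n$ cones choose an inequality that $q$ violates, and scale $q$ so that each violation is at least $1$. These requirements define a nonempty polyhedron, and for the $Q_0$-property we add the inequalities for feasibility. By the same theorem, the polyhedron contains a rational point of polynomial length.

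It therefore suffices to quantify over short rational vectors $q$. For these, feasibility is decidable in polynomial time and solvability is in NP. ∎

We next construct two kinds of test system for which validity implies stability.

LEMMA 3.4. *From a sentence as in Theorem 3.2(a), with $m=0$ allowed, one can construct in polynomial time a test system with integer data, with $C$ an orthant, and with an integer bound $H$ of polynomial magnitude. It has the following properties.*

*(a) If the sentence is true, the system is $H$-stable.*

*(b) For each $x\in\{0,1\}^m$ one can write down a vector $g\ge e$ such that every $\frac14$-witness for $(g,0)$ determines a $\xi$ satisfying $\varphi(x,\xi)$.*

*In particular, the system is not valid if the sentence is false.*

Proof. Let $y$ have one coordinate $y_\lambda$ for each literal $\lambda$, and write $\bar\lambda$ for the opposite literal. Let $g$ have one coordinate for each literal of a universal variable, and one further coordinate. Put $\tau=\langle e,g\rangle$ and

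$$(By)_\lambda=y_\lambda+2y_{\bar\lambda},\qquad (Fg)_\lambda=\tau .$$

The tests are

$$\begin{aligned}
&y_\lambda+y_{\bar\lambda}-\tau&&\text{for each variable},\\
&\textstyle\sum_{\lambda\in c}y_\lambda-\tau&&\text{for each clause }c,\\
&\tau+g_\lambda-g_{\bar\lambda}-y_\lambda&&\text{for each universal literal }\lambda .
\end{aligned}$$

With $u=v=e$, the number $H=10+2(N+k+l)$ is a bound.

(a) Suppose first that $\tau\ge3|b|$. Choose $x$ so that each true universal literal has $g_\lambda\ge g_{\bar\lambda}$, and extend it to a satisfying assignment. Put $y_\lambda=\tau+b_\lambda$ for true literals and $y_\lambda=0$ for false ones. The row of a true literal holds with equality, and the row of a false literal has slack at least $\tau-3|b|$. So $y\in\mathrm{SOL}(B,C,Fg+b)$, and every test is at least $-|b|$.

If $\tau<3|b|$, take any $y\in\mathrm{SOL}(B,C,Fg+b)$. Then $0\le y_\lambda\le\tau+|b|$, so every test is at least $-4|b|$.

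(b) Put $g_\lambda=2$ for the literals made true by $x$, and let all other coordinates of $g$ equal $1$. In a solution for $b=0$, each pair $(y_\lambda,y_{\bar\lambda})$ is $(\tau,0)$, $(0,\tau)$ or $(\tau/3,\tau/3)$. Since $\tau\ge1$, the first group of tests excludes the last possibility. Thus $y$ encodes an assignment. It satisfies $\varphi$ by the second group of tests and extends $x$ by the third. ∎

LEMMA 3.5. *Let $C_1\subset R^{N_1}$ be a proper cone. Let $M$ be symmetric and invertible, with $\langle My,y\rangle\ge0$ on $C_1$, and put*

$$Z=\{y\in C_1:\langle My,y\rangle=0\}.$$

*Let $P$ be a $d\times N_1$ matrix with $|y|\le\kappa|Py|$ on $C_1$, where $\kappa\ge1$. Let $G$ be a $d\times k$ matrix. There is a test system on $C_1\times\mathbb L^d$, with $l=d$ and with a bound $H$, such that*

$$\Sigma\text{ is valid}\iff G(R^k_+)\subset P(Z)\iff\Sigma\text{ is }H\text{-stable}.$$

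*Only $F$ depends on $G$, and it does so affinely. One $H$ serves for any bounded set of matrices $G$. If $C_1$ is a power of $\mathbb L$ and $M,P,G,\kappa$ are rational, then $\Sigma$ and an integer $H$ can be computed in polynomial time.*

Proof. Choose $\theta\in\{1,\dots,N_1+1\}$ so that $B_1=\theta M+P^TP$ is invertible. This is possible because $\det B_1$ is a polynomial of degree $N_1$ in $\theta$.

The variables are $y\in C_1$ and $\eta_i=(\eta_{i0},\eta_{i1},\eta_{i2})\in\mathbb L$ for $1\le i\le d$. Put $\tau=\langle e,g\rangle$ and $\rho=Py-Gg$. Define $B$ and $F$ by letting $B(y,\eta)-Fg$ have the components

$$B_1y-P^TGg,\qquad \eta_i-(0,\tau,\rho_i)\quad(1\le i\le d).$$

The tests are $\tau-2\eta_{i0}$.

The matrix $B$ is block triangular and invertible. On the cone, its quadratic form is at least

$$|Py|^2+|\eta|^2-|Py||\eta|\ \ge\ \frac{|y|^2+|\eta|^2}{2\kappa^2}.$$

Write $b=(b',b_1,\dots,b_d)$. The conditions on $\eta_i$ say that it is the projection of $(0,\tau,\rho_i)+b_i$ onto $\mathbb L$. The projection of $(0,a)$ is $(|a|/2,a/2)$, and projection is nonexpansive. Hence

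$$\bigl|\,2\eta_{i0}-(\tau^2+\rho_i^2)^{1/2}\bigr|\le2|b| . \tag{3.1}$$

If $(y,\eta)$ is a $0$-witness for $(g,0)$, then (3.1) gives $\rho=0$. Complementarity in the first component then gives $\langle My,y\rangle=0$. Thus validity implies $G(R^k_+)\subset P(Z)$.

Conversely, assume this inclusion. Given $g\ge0$ and $b$, take $y^\circ\in Z$ with $Py^\circ=Gg$. Let $y$ minimise the coercive function

$$\theta\langle My,y\rangle+|Py-Gg|^2-2\langle b',y\rangle$$

on $C_1$. Then $y\in\mathrm{SOL}(B_1,C_1,P^TGg+b')$, and

$$|y|\le\kappa^2(\|P\|\|G\|\tau+|b|),\qquad |y^\circ|\le\kappa\|G\|\tau .$$

Comparing the values at $y$ and $y^\circ$ gives

$$|\rho|^2\le2|b|(|y|+|y^\circ|)\le c|b|(\tau+|b|),\qquad c=2\kappa^2(\|P\|\|G\|+1)+2\kappa\|G\| .$$

Since $c\ge1$, we obtain $\tau^2+|\rho|^2\le(\tau+c|b|)^2$. Choose the $\eta_i$ to be the projections above. By (3.1), every test is at least $-(c+2)|b|$. So $\Sigma$ is $H$-stable for any bound $H\ge c+2$. Stability clearly implies validity.

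The remaining assertions follow from the formulas. For powers of $\mathbb L$ take $u=v=((2,0,0),\dots,(2,0,0))$, and estimate $\|B^{-1}\|$ by Cramer's rule. ∎

LEMMA 3.6. *For a real polynomial $f$, let*

$$X_f=\{x\in[0,1]^m:f(x,\xi)=0\text{ for some }\xi\in[0,1]^{m'}\}.$$

*There are $C_1,M,P,\kappa$ as in Lemma 3.5, with $C_1$ a power of $\mathbb L$, and a matrix $G_0$, such that for $x\in[0,1]^m$*

$$G_0(1,x)\in P(Z)\iff x\in X_f .$$

*For integer polynomials of bounded degree, these data are rational and computable in polynomial time.*

Proof. Introduce an unknown for each intermediate result in the evaluation of $f$. Express products through squares by $4ab=(a+b)^2-(a-b)^2$. Express $0\le\xi_i\le1$ by requiring $\xi_i$ and $1-\xi_i$ to be squares.

After rescaling the unknowns, we have equations $c_j=a_j^2$ together with linear equations in $(1,x,a,c)$. They are solvable exactly when $x\in X_f$, and in that case they are solvable with every $c_j\le1$. For each $j$ add a new index $j'$, with the equations $c_{j'}=a_{j'}^2$ and $c_j+c_{j'}=1$.

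For every index, old or new, introduce $\tau_j$ with the linear equation $\tau_j=1$, and put

$$y_j=\bigl(\tfrac12(\tau_j+c_j),\ \tfrac12(\tau_j-c_j),\ a_j\bigr).$$

Write all the linear equations as $Py=G_0(1,x)$, and let $M$ be the direct sum of copies of $\operatorname{diag}(1,-1,-1)$. Then $y\in Z$ means that $\tau_j,c_j\ge0$ and $\tau_jc_j=a_j^2$ for all $j$. This proves the equivalence.

On $C_1$ we have $|y|\le\sum_j(\tau_j+c_j)$, and this is a sum of distinct entries of $Py$. So $\kappa=d$ will do. ∎

## 4. Solvability of the complementarity problem

Let $\Sigma$ be a test system with bound $H$. Put $L=H^{11}$ and

$$S=C\times R_+^{2k+l+6}.$$

Write a vector as $z=(y,h,g,t',t'',s,r)$, where $y\in R^N$, $\ g,t'\in R^k$, $\ t''\in R^l$, $\ s\in R^4$, and $h,r$ are scalars. Put

$$\sigma=s_1+s_2+s_3+s_4,\qquad \omega=h+\langle e,g\rangle+\langle e,t'\rangle+\langle e,t''\rangle,$$

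$$\phi_1=\phi_2=0,\qquad \phi_3=-\langle u,\,By-H^4s_3Bu\rangle,\qquad \phi_4=\langle v,y\rangle .$$

Define the matrix $A=A(\Sigma,H)$ by

$$\begin{aligned}
(Az)_y&=By-Fg+H^{15}(s_1+s_2)v-H^4s_3Bu,\\
(Az)_h&=L\sigma+r-h,\\
(Az)_g&=(L\sigma+2h)e-Hg,\\
(Az)_{t'}&=(L\sigma-h)e+Hg-t',\\
(Az)_{t''}&=(L\sigma+h)e+Ty+Ug-t'',\\
(Az)_{s_j}&=L(\sigma-s_j+\omega)-s_j+\phi_j\qquad(1\le j\le4),\\
(Az)_r&=H^{17}\sigma+2h-r .
\end{aligned} \tag{4.1}$$

The components of $q$ are indexed in the same way, and we write $b=q_y$. Let $\mathcal I$ be the set of all scalar coordinates other than $r$. We say that a row *holds* if its sign and complementarity conditions in (1.1) are satisfied.

LEMMA 4.1. *Suppose that $q_g\le0$, and that all components of $q$ other than $q_g$ and $q_r$ are zero. Then every $z\in\mathrm{SOL}(A,S,q)$ has $s=0$.*

Proof. Suppose that $\sigma>0$. Complementarity in the $y$-row, together with $\langle v,y\rangle\ge0$, gives

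$$|y|^2/H\le\langle By,y\rangle\le|y|(H\omega+H^6\sigma).$$

Hence $|y|\le H^7(\sigma+\omega)$ and $|\phi_j|\le2H^9(\sigma+\omega)$. If $s_j>0$, its row is an equality, so

$$L(\sigma-s_j+\omega)=s_j-\phi_j\le H^{10}(\sigma+\omega).$$

Therefore $s_j\ge\frac9{10}(\sigma+\omega)$. It follows that exactly one $s_j$ is positive, and that $\omega\le\sigma/9$.

If any coordinate of $(h,g,t',t'')$ were positive, equality in its row would make it at least $(L-3H^8)\sigma/H$. This exceeds $\omega$, which is impossible. So $\omega=0$, and the row of the positive variable $s_j$ reads $s_j=\phi_j$.

For $j=1,2$ we have $\phi_j=0$. For $j=3$ we have $\phi_3=-\langle u,(Az)_y\rangle\le0$, because $(Az)_y\in C^*$. For $j=4$ we have $y\in\mathrm{SOL}(B,C,0)=\{0\}$, so $\phi_4=0$. Each case contradicts $s_j>0$. ∎

The next lemma measures the corruption in $q$ by a number $\Gamma$.

LEMMA 4.2. *For every $q$ there is a $\Gamma\ge0$ such that*

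$$|b|\le H^3\Gamma,\qquad q_i\le\Gamma\quad(i\in\mathcal I), \tag{4.2}$$

*and such that (1.1) has a solution if $q_r\le H^5\Gamma$.*

Proof. Choose $y^*\in\mathrm{SOL}(B,C,b)$. Put

$$\gamma_1=-q_{s_1},\quad \gamma_2=-q_{s_2},\quad \gamma_3=-\langle u,b\rangle-q_{s_3},\quad \gamma_4=\langle v,y^*\rangle-q_{s_4}.$$

Let $\Gamma$ be the largest of $0$, the four numbers $\gamma_j$, and the numbers $q_i$ with $i\in\mathcal I$.

Then $|y^*|\le\langle v,y^*\rangle\le2\Gamma$ and $-\langle u,b\rangle\le2\Gamma$. Since $By^*-b\in C^*$, Lemma 3.1(a) gives

$$|By^*-b|\le\langle u,By^*-b\rangle\le(2H^2+2)\Gamma .$$

Thus $|b|\le(2H^2+2H+2)\Gamma\le H^3\Gamma$, which proves (4.2).

We now find $z\in S$ with $r=0$ and $\sigma\ge\Gamma/(4L)$ for which all rows other than the $r$-row hold. This suffices, because then $(Az)_r\ge H^6\Gamma/4\ge H^5\Gamma$. If $\Gamma=0$, take $z=0$. Otherwise there are four cases. In each, the coordinates not mentioned are zero.

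*Case 1: $\gamma_4=\Gamma$.* Take $s_4=\Gamma$ and $y=y^*$. The $y$-row holds, and the $s_4$-row is an equality. Every other row in $\mathcal I$ has slack at least $(L-2H^2-1)\Gamma>0$.

*Case 2: $\gamma_3=\Gamma$.* Take $s_3=\Gamma$ and $y=H^4\Gamma u+B^{-1}b$. Since $|B^{-1}b|\le H^4\Gamma$, we have $y\in C$ and $|y|\le2H^5\Gamma$. The $y$-row is an equality. Also $\phi_3=-\langle u,b\rangle$, so the $s_3$-row is an equality. Every other row in $\mathcal I$ has slack at least $(L-2H^6-1)\Gamma>0$.

*Case 3: $\gamma_a\ge\Gamma/L$ for some $a\in\{1,2\}$.* Take $s_a=\gamma_a$. Its row is an equality, and every other row in $\mathcal I$ has slack at least $Ls_a-\Gamma\ge0$. The $y$-row holds because $H^{15}s_a\ge|b|$, so that $H^{15}s_av-b\in C^*$.

*Case 4: none of the above.* Then $q_i=\Gamma$ for some $i\in\mathcal I$. Choose $a\in\{1,2\}$ so that $s_a$ is not the coordinate $i$. We have $-\Gamma/L<q_{s_a}\le\Gamma$. Let $D=A_{ii}$. From (4.1) we read off that

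$$|D|\le H^7+1\le L/2,\qquad A_{ji}\ge D\quad(j\in\mathcal I). \tag{4.3}$$

Indeed, $D=-1$ for the columns of $h$, $t'$ and $t''$, and $D=-H$ for the columns of $g$. No entry of these columns in $\mathcal I$ is smaller than $D$. The columns of $s$ have all their off-diagonal entries in $\mathcal I$ equal to $L$.

Take

$$z_i=\frac{\Gamma+Lq_{s_a}}{L^2+D},\qquad s_a=\frac{L\Gamma-Dq_{s_a}}{L^2+D}.$$

Then $0<z_i\le4\Gamma/L$ and $s_a\ge\Gamma/(4L)$. Moreover

$$Ls_a+Dz_i=\Gamma,\qquad Lz_i-s_a=q_{s_a},$$

so the rows of $z_i$ and $s_a$ are equalities. By (4.3), any other row $j\in\mathcal I$ has slack

$$Ls_a+A_{ji}z_i-q_j\ \ge\ Ls_a+Dz_i-\Gamma=0 .$$

Finally,

$$|Fg+H^4s_3Bu+b|\le H^6z_i+H^3\Gamma\le2H^3\Gamma\le H^{15}s_a .$$

So the $y$-row holds with $y=0$. ∎

We can now prove the main theorem.

THEOREM 4.3. *Let $\Sigma$ be a test system with bound $H$, and let $A$ be defined by (4.1).*

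*(a) $A$ is a J-matrix on $S$, and (1.1) is feasible for every $q$.*

*(b) If $\Sigma$ is $H$-stable, then $A$ is a Q-matrix.*

*(c) Let $\bar g>0$ and $0<2\varepsilon\le H\min_i\bar g_i$. Let $q$ have $q_g=2\varepsilon e-H\bar g$, $\ q_r=\varepsilon$, and all other components zero. Then the $y$-component of every solution of (1.1) is an $\varepsilon$-witness for $(\bar g,0)$.*

*(d) If $A$ is a Q-matrix, then $\Sigma$ is valid.*

Proof. (a) Let $z\in\mathrm{SOL}(A,S,0)$. By Lemma 4.1, $s=0$. The $h$-row gives $h=0$ or $h=r$. In either case $r(2h-r)=0$ forces $r=0$, and so $h=0$. The remaining rows now give, in turn, $g=0$, $y=0$ and $t'=t''=0$.

For feasibility, let $z^0$ have $s_1=s_2=1$ and all other coordinates zero. Then $Az^0\in\operatorname{int}S^*$, so a large multiple of $z^0$ is feasible for any given $q$.

(b) Given $q$, take $\Gamma$ from Lemma 4.2. We may assume that $q_r>H^5\Gamma$. Put $s=0$, $t'=0$, $t''=0$, and

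$$h=\max\{q_r+q_h,\,-q_h\},\qquad r=h+q_h,\qquad g=(2he-q_g)/H .$$

Then $h\ge q_r/2>5H^4\Gamma$, $\ r\ge0$ and $g>0$. Let $y$ be an $H|b|$-witness for $(g,b)$.

The $y$-row holds, and the rows of $h$ and $g$ are equalities. The $r$-row has slack $h-q_h-q_r\ge0$, and either this slack or $r$ is zero. By (4.2), the $t'$-rows have slack at least $h-2\Gamma\ge0$. The $t''$-rows have slack at least $h-H^4\Gamma-\Gamma\ge0$.

It remains to check the $s$-rows. Since $\omega\ge h$, Lemma 3.1(b) gives

$$|y|\le H^2\omega+H^4\Gamma\le2H^2\omega .$$

So each $s$-row has slack at least $(L-2H^4-1)\omega\ge0$. Hence $z$ solves (1.1).

(c) We have $q_g\le0$, so Lemma 4.1 gives $s=0$. The $r$-row gives $2h-r\ge\varepsilon$, so $h>0$. Therefore $h=r$, the $r$-row is an equality, and $h=\varepsilon$.

The $t'$-rows give $Hg\ge he>0$. So the $g$-rows are equalities, and $g=\bar g$. The $y$-row now says that $y\in\mathrm{SOL}(B,C,F\bar g)$. The $t''$-rows say that $Ty+U\bar g\ge-\varepsilon e$.

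(d) This follows from (c) and Lemma 3.1(c). ∎

THEOREM 4.4. *On the nonnegative orthant, recognising Q-matrices and recognising $Q_0$-matrices are $\Pi_2^p$-complete problems. They remain so for J-matrices with integer entries of polynomial magnitude for which (1.1) is feasible for every $q$.*

Proof. Membership is Lemma 3.3. Given a sentence as in Theorem 3.2(a), apply (4.1) to the system of Lemma 3.4. The cone $S$ is an orthant, and the entries of $A$ are integers bounded by a fixed power of $H$.

By Theorem 4.3, $A$ is a J-matrix, and it is a Q-matrix exactly when the sentence is true. Since every problem is feasible, the Q- and $Q_0$-properties coincide for $A$. ∎

THEOREM 4.5. *Given a rational matrix $A$ and a cone $S=\mathbb L^a\times R_+^{a'}$, it is $\forall\exists\mathbb R$-complete to decide whether $A$ is a Q-matrix on $S$. This remains so for J-matrices for which (1.1) is feasible for every $q$.*

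Proof. Membership follows from the definition. For hardness, take a sentence as in Theorem 3.2(b). Put

$$f_1=f(x',\xi)^2+\sum_{i=1}^m\Bigl[(1-x_i'-\alpha_i)^2+(mx_i-x_i'-m\beta_i)^2+(\alpha_i\beta_i)^2\Bigr].$$

Regard $x',\xi,\alpha,\beta$ as existential variables with entries in $[0,1]$. The $i$th bracket can be made zero exactly when $x_i'=\min\{1,mx_i\}$. The map $x\mapsto x'$ takes the simplex $\Delta=\{x\ge0:\sum x_i\le1\}$ onto the cube. So the sentence is true exactly when $\Delta\subset X_{f_1}$.

Apply Lemma 3.6 to $f_1$, and define

$$Gg=G_0(\langle e,g\rangle,g_1,\dots,g_m)\qquad(g\in R^{m+1}).$$

Since $P(Z)$ is a cone, the sentence is true exactly when $G(R_+^{m+1})\subset P(Z)$. Lemma 3.5 and Theorem 4.3 complete the reduction. ∎

REMARK 4.6. Suppose that some condition in $\Sigma_2^p$ were necessary and sufficient for a J-matrix on the orthant to be a Q-matrix. Theorem 4.4 would give $\Sigma_2^p=\Pi_2^p$, and the polynomial hierarchy would collapse. This covers every criterion that asks for rational test data of polynomial length making each member of an efficiently described family of linear systems inconsistent.

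On the cones of Theorem 4.5, the existence of a $p$ for which (1.2) is inconsistent is an $\exists\forall$ sentence over the reals. No sentence of that form, constructible in polynomial time, characterises the Q-matrices among the J-matrices unless $\exists\forall\mathbb R=\forall\exists\mathbb R$.

Degree theory does not detect the difference either, since every matrix (4.1) has degree zero. To see this, deform $(T,U)$ linearly to $(0,U_0)$, where $U_0$ has a single nonzero entry, equal to $-1$. By Theorem 4.3 this gives a path of J-matrices, and its end point is not a Q-matrix.

THEOREM 4.7. *Let $X$ be any compact subset of $[0,1]^m$. There are a proper cone $S\subset R^{5m+14}$ and an affine family of matrices $A(x)$, $x\in[0,1]^m$, such that every $A(x)$ is a J-matrix on $S$, and*

$$A(x)\text{ is a Q-matrix on }S\iff x\in X .$$

*If $X$ is semialgebraic, the same holds, in a dimension depending on $X$, with $S$ a product of half-lines and copies of $\mathbb L$.*

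Proof. Write $y=(\tau,a,c)\in R\times R^m\times R$. Let $C_1$ be the convex cone generated by the points $(1,a,|a|^2)$ with $a\in X$, together with the box $\{1\}\times[0,1]^m\times[m+1,m+2]$. This cone is proper.

Let $M$ represent the nondegenerate form $\tau c-|a|^2$. By strict convexity of $|a|^2$, this form is nonnegative on $C_1$, and it vanishes only on the rays through the points $(1,a,|a|^2)$ with $a\in X$.

Put $Py=(\tau,a)$. Then $|y|\le\kappa|Py|$ on $C_1$ for some $\kappa$. Take $k=1$ and $G_xg=(g,gx)$. We have $G_x(R_+)\subset P(Z)$ exactly when $x\in X$. Apply Lemma 3.5, with one $H$ for all $x$, and then Theorem 4.3. Here $N=4m+5$ and $l=m+1$, so $S$ has dimension $5m+14$.

If $X$ is semialgebraic, it is a finite union of sets $\{x:p_{ij}(x)\ge0\text{ for all }j\}$, with polynomials $p_{ij}$ [12, Theorem 2.7.2]. For a large constant $K$ we therefore have $X=X_f$, where

$$f=\prod_i\sum_j\bigl(p_{ij}(x)-K\xi_{ij}\bigr)^2 .$$

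Use Lemma 3.6 and argue as before, with $G_xg=g\,G_0(1,x)$. ∎

Let $\mathcal K$ be a polynomial-time recognisable class of integer Q-matrices on orthants. Write $\mathrm{LCP}(\mathcal K)$ for the problem of finding a rational solution of (1.1), given $A\in\mathcal K$ and a rational $q$. Inputs with $A\notin\mathcal K$ receive a trivial answer. This problem belongs to TFNP.

THEOREM 4.8. *Every problem in TFNP is polynomially equivalent to $\mathrm{LCP}(\mathcal K)$ for some such class $\mathcal K$, all of whose members are J-matrices. Consequently, there is a class $\mathcal K$ to whose problem those of all other such classes reduce if and only if TFNP has a complete problem.*

Proof. Let $R$ be a problem in TFNP. For an instance $w$, the Cook–Levin construction gives a formula $\varphi_w$ with at most three literals per clause. Its satisfying assignments and the solutions of $w$ can be computed from each other in polynomial time. Add unit clauses, on new variables, that spell out $w$.

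Apply Lemma 3.4 with $m=0$, and let $A_w$ be the matrix (4.1). Since $R$ is total, $\varphi_w$ is satisfiable, so $A_w$ is both a J-matrix and a Q-matrix. The class $\mathcal K=\{A_w\}$ is recognised by reading $w$ from the rows of the added clauses and rebuilding the matrix.

By Theorem 4.3(c) and Lemma 3.4(b), a solution for one explicit vector $q$ yields a solution of $w$.

Conversely, suppose that a solution of $w$ is given. The proofs of Lemma 3.4(a), Lemma 4.2 and Theorem 4.3(b) then construct a solution of (1.1) for any rational $q$ in polynomial time. The only auxiliary complementarity problems in these proofs have the matrix $B$, which is a direct sum of $2\times2$ blocks.

The last assertion follows at once. ∎

REMARK 4.9. The matrices (4.1) are not symmetric, and they may have vanishing principal minors. The cones in Theorem 4.5 have an unbounded number of factors. We make no claim about symmetric matrices, a single Lorentz cone, or a single semidefinite cone.
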